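# Maximal Inequalities for Degenerate U-Processes under Entropy Conditions on Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment bound is proved for the supremum of a degenerate U-process of order $k$ over a countable class of kernels. The usual integrand is the $k/2$th power of the entropy of the class. Here it is replaced, up to logarithmic terms, by a product of $k$ square roots, the $j$th of which involves only sections in which $j$ arguments vary. For entropy bounds of polynomial growth, the resulting integral test is exact.

It follows that the Euclidean condition is needed only on sections. Suppose that $k\ge3$, that the class is uniformly Euclidean whenever any one argument is held fixed, and that its envelope has a moment of order greater than $2(k-1)/(k-2)$. Then the process has order $n^{-k/2}$ and, after normalization, converges to a Gaussian chaos. The conclusion fails for $k=2$, and the moment threshold cannot be lowered. A partial extension allows several arguments to be fixed at once.

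**1. Introduction.** Suppose $Z_1,\dots,Z_n$ are independent with common law $P$ on a measurable space $\mathcal S$, and $n\ge k\ge1$. For a kernel $f$ on $\mathcal S^k$, write $U_n^kf$ for the average of $f(Z_{i_1},\dots,Z_{i_k})$ over the $(n)_k$ ordered $k$-tuples of distinct indices. Let $P_l$ integrate out the $l$th argument, and put
$$\pi f=(1-P_1)\cdots(1-P_k)f .$$
The kernel is degenerate when $\pi f=f$. Throughout, $\mathcal F$ is a countable class of measurable kernels with a finite measurable envelope $F$, and $P^kF<\infty$. Our subject is
$$W_n(\mathcal F)=\sup_{\mathcal F}|n^{k/2}U_n^k\pi f| .$$
We write $\mathbb P$ for expectation, $\|\cdot\|_p$ for the $\mathcal L^p(\mathbb P)$ norm, and $[k]$ for $\{1,\dots,k\}$.

For a finitely supported measure $\mu$ on $\mathcal S^k$ with $\mu F^2>0$, set $d_\mu(f,g)=[\mu(f-g)^2/\mu F^2]^{1/2}$. Let $D(x,d_\mu,\mathcal F)$ be the largest number of kernels in $\mathcal F$ at mutual distances greater than $x$. The uniform entropy is $H(x)=\sup_\mu\log D(x,d_\mu,\mathcal F)$. The class is Euclidean if $H(x)\le\log(Ax^{-V})$ on $(0,1]$ for some positive $A$ and $V$.

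Nolan and Pollard (1987) treated processes of order two. Sherman (1994) bounded the moments of $W_n$, for every $k$, by an integral of a small power of the packing numbers. He deduced that $W_n=O_p(1)$ for Euclidean classes with square-integrable envelopes. Arcones and Giné (1993) reached the same conclusion under the condition
$$\int_0^1H(x)^{k/2}\,dx<\infty. \tag{1}$$
Later refinements include the tail bounds of Major (2006), the local inequalities of Chen and Kato (2020), and the generic chaining bounds of Minsker and Yao (2026). All of these measure $\mathcal F$ as a class of functions of all $k$ arguments. So does chaining based on the tensor norms of Latała (2006), which requires the entropy of the whole class in several norms.

Conditions on sections have been studied in combinatorics and learning theory by Chernikov and Towsner (2020, 2025), Coregliano and Malliaris (2024, 2025), and Holzman, Moran and Shlimovich (2026). That work gives packing lemmas and uniform laws of large numbers. To our knowledge, it does not address the rate $n^{-k/2}$ of a degenerate process.

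Say that $\mu$ *freezes* a set $J\subseteq[k]$ if all points of its support agree in the coordinates belonging to $J$. Define $H_j$ in the same way as $H$, but using only measures that freeze $\{j+1,\dots,k\}$. Then $H_1\le\dots\le H_k=H$. Our Maximal Inequality implies that, for $p\ge2$,
$$\|W_n(\mathcal F)\|_p\le C_k\,(P^kF^p)^{1/p}\int_0^1\prod_{j=1}^k\big[H_j(x)+p\log(e/x)\big]^{1/2}dx. \tag{2}$$
Replacing each $H_j$ by $H$ recovers criterion (1). If $H_j(x)=O(x^{-\alpha_j})$ with $0<\alpha_1\le\dots\le\alpha_k$, then (1) asks for $k\alpha_k<2$, whereas (2) asks for $\alpha_1+\dots+\alpha_k<2$. The latter condition cannot be weakened.

Our principal consequence makes no assumption on $H$. Let $\mathcal J$ be a nonempty family of nonempty subsets of $[k]$, and suppose the Euclidean bound holds just for measures that freeze a member of $\mathcal J$. The relevant quantity is the fractional matching number
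$$\nu(\mathcal J)=\max\Big\{\sum_{J\in\mathcal J}\omega_J:\ \omega_J\ge0,\ \sum_{J\ni l}\omega_J\le1\text{ for each }l\Big\}.$$
If $\mathcal J$ contains a singleton, $\nu=\nu(\mathcal J)>2$, and $P^kF^q<\infty$ for some $q>2(\nu-1)/(\nu-2)$, then $W_n=O_p(1)$. If $\nu\le2$, or if $q$ is below this threshold, $W_n$ can tend to infinity in probability. For bounded classes of any order, it is therefore enough to check the Euclidean condition with each of three arguments frozen in turn. Two arguments are not enough.

Without a singleton our results are partial. When $\mathcal J$ consists of all sets of size $c$, we prove the rate for $k>c(c+3)/2$, under a moment condition, and disprove it for $k\le2c$. The orders in between, which occur only for $c\ge2$, are left open.

Section 2 contains a chaining argument that removes one argument at a time. Section 3 records the symmetrization that links it to U-processes. Section 4 bounds the packing numbers of a set of arrays by those of its sections. The Maximal Inequality is proved in Section 5, and its consequences are drawn in Section 6. Section 7 gives an application and the examples that establish sharpness.

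**2. Chaining Inequality.** An array with coordinate set $I$ is a real function $t$ on $[n]^I$. Write $|t|$ for the root mean square of its entries. For $J\subseteq I$ and $a\in[n]^J$, the *section* $t^a$ is the array on $[n]^{I\setminus J}$ obtained by fixing the coordinates in $J$ at $a$. Note that $|t|^2$ is the average of $|t^a|^2$ over $a\in[n]^J$. For a set $T$ of arrays, put $T^a=\{t^a:t\in T\}$.

DEFINITION 1. The packing number $D(x,T)$ is the largest size of a subset of $T$ whose members are at mutual distances greater than $x$. A maximal such subset is an *$x$-net*. Every member of $T$ lies within $x$ of some point of an $x$-net.

Let $T$ be a set of arrays on $[n]^k$ whose entries are dominated in absolute value by those of an array $E$. Fix $p\ge2$. For $1\le j\le k$ and $0<x\le1$, define
$$D_j(x)=\max_{a\in[n]^{\{j+1,\dots,k\}}}D(x|E^a|,T^a),\qquad w_j(x)=\big[\log D_j(x)+p\log(e/x)\big]^{1/2},$$
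$$\lambda_j=w_1\cdots w_j,\qquad \Lambda_j(x)=\int_0^x\lambda_j(u)\,du,$$
with $\lambda_0=1$ and $\Lambda_0(x)=x$. Each $w_j$ is finite, strictly decreasing and right continuous. It is at least $\sqrt p$ and tends to infinity at zero. Monotonicity gives
$$x\lambda_j(x)\le\Lambda_j(x),\qquad w_j(x)\Lambda_{j-1}(x)\le\Lambda_j(x). \tag{3}$$

Take independent symmetric signs $\sigma_i^l$, for $l\in[k]$ and $i\in[n]$, and set
$$S(t)=n^{-k/2}\sum_{i\in[n]^k}\sigma^1_{i_1}\cdots\sigma^k_{i_k}\,t(i).$$

CHAINING INEQUALITY. *There is a constant $C_k$, depending only on $k$, with the following properties.*

(i) *For each $x\in(0,1]$ there is a nonnegative function $R$ of the signs, with $\|R\|_p\le C_k|E|\Lambda_k(x)$, such that*
$$|S(t-t')|\le C_k\lambda_k(x)|t-t'|+R\qquad\text{for all }t,t'\in T.$$

(ii) *If $\sup_T|t|\le\delta|E|$ with $0<\delta\le1$, then $\big\|\sup_T|S(t)|\big\|_p\le C_k|E|\Lambda_k(\delta)$.*

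PROOF. We prove (i) by induction on $k$, writing $C$ for constants that depend only on $k$. For $k=0$ an array is a number, $S(t)=t$, and $R=0$ will do. Let $k\ge1$, and assume $|E|>0$.

For an array $h$, let $y_i(h)$ be the form of order $k-1$ in $\sigma^1,\dots,\sigma^{k-1}$ associated with the section of $h$ whose last coordinate is $i$. Thus
$$S(h)=n^{-1/2}\sum_i\sigma_i^ky_i(h).$$
Apply the induction hypothesis at scale $u$ to each $T^i$, with envelope $E^i$. The packing numbers involved are at most $D_1,\dots,D_{k-1}$. Let $\bar R(u)$ be the root mean square of the $n$ remainders. The triangle inequality, first for $|\cdot|$ and then in $\mathcal L^{p/2}$, gives
$$|y(t-t')|\le C\lambda_{k-1}(u)|t-t'|+\bar R(u),\qquad \|\bar R(u)\|_p\le C|E|\Lambda_{k-1}(u), \tag{4}$$
for all $t,t'\in T$. The variable $\bar R(u)$ does not involve $\sigma^k$.

For a finite set $G$ of arrays, put $M(G)=\max_G|S(h)|/|y(h)|$, where $0/0=0$. Condition on $\sigma^1,\dots,\sigma^{k-1}$, and write $\|\cdot\|_p'$ for the conditional norm. If $\#G\le\rho e^{2v^2}$ with $v\ge0$, Hoeffding's inequality bounds the conditional probability of $\{M(G)>2v+u\}$ by $2\rho e^{-u^2/2}$. Hence
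$$\|(M(G)-2v)_+\|_p'\le C\rho^{1/p}\sqrt p. \tag{5}$$

Write $w=w_k$ and $v_s=2^sw(x)$ for $s\ge0$. Let $x_s$ be the least $u\in(0,x]$ with $w(u)\le v_s$. Then $x_0=x$ and $x_s\downarrow0$. Choose an $x_s|E|$-net $T_s$ of $T$; it has at most $e^{v_s^2}$ points. Let $t_s$ be a point of $T_s$ nearest to $t$.

There are at most $e^{2v_{s+1}^2}$ links $t_{s+1}-t_s$, and each has norm at most $2x_s|E|$. Use (5) with $\rho=1$, then (4) with $u=x_s$, and then (3), to get
$$\big\|\sup_T|S(t_{s+1}-t_s)|\big\|_p\le Cv_s|E|\Lambda_{k-1}(x_s).$$
If $x_s>u$, then $v_s<w(u)$. The $v_s$ are geometric, so $\sum_{s:x_s>u}v_s\le2w(u)$. Since $t_s\to t$, the variable $R_1=\sup_T|S(t-t_0)|$ satisfies
$$\|R_1\|_p\le C|E|\int_0^x\lambda_{k-1}(u)\sum_{s:x_s>u}v_s\,du\le C|E|\Lambda_k(x). \tag{6}$$

It remains to control $S(t_0-t_0')$. The set $T_0-T_0$ has at most $D_k(x)^2\le x^pe^{2w(x)^2}$ members. By (5), the excess $\zeta=(M(T_0-T_0)-2w(x))_+$ has $\|\zeta\|_p'\le Cxw(x)$. By (4),
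$$|S(t_0-t_0')|\le(2w(x)+\zeta)\big(C\lambda_{k-1}(x)|t_0-t_0'|+\bar R(x)\big).$$
Bound $|t_0-t_0'|$ by $|t-t'|+2x|E|$ where it multiplies $w(x)$, and by $2|E|$ where it multiplies $\zeta$. This gives $|S(t_0-t_0')|\le C\lambda_k(x)|t-t'|+R_2$, with
$$R_2=Cx\lambda_k(x)|E|+C\zeta\lambda_{k-1}(x)|E|+(2w(x)+\zeta)\bar R(x).$$
By (3) and (4), $\|R_2\|_p\le C|E|\Lambda_k(x)$. In view of (6), the choice $R=2R_1+R_2$ proves (i).

For (ii), adjoin the zero array to $T$. This raises each $D_j$ by at most one, and so at most doubles $w_j^2$. Apply (i) with $t'=0$ and $x=\delta$, and use (3). □

Conditioning on all but one sequence of signs is a standard device; see de la Peña and Giné (1999). Indexing a chain by entropy rather than distance comes from Talagrand (2014), and letting its starting point depend on $p$ is as in Dirksen (2015). What allows the induction is the form of (i): its slope is deterministic, so it survives the averaging over sections in (4).

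**3. Symmetrization Inequality.** Let $X_i^l$, for $l\in[k]$ and $i\in[n]$, be independent with law $P$ and independent of the signs. Associate with each kernel the array
$$t_f(i)=f(X^1_{i_1},\dots,X^k_{i_k}).$$
Let $\chi(i)$ indicate that $i_1,\dots,i_k$ are distinct.

SYMMETRIZATION INEQUALITY. *For $p\ge1$,*
$$\|W_n(\mathcal F)\|_p\le C_k\big\|\sup_{\mathcal F}|S(\chi t_f)|\big\|_p .$$

PROOF. By monotone convergence we may take $\mathcal F$ finite. We use the decoupling theorem of de la Peña (1992); see de la Peña and Giné (1999, Theorem 3.1.1). For an integrable kernel $h$ with values in a Banach space, it bounds the $\mathcal L^p$ norm of $\sum_i\chi(i)h(Z_{i_1},\dots,Z_{i_k})$ by $C_k$ times that of $\sum_i\chi(i)h(X^1_{i_1},\dots,X^k_{i_k})$. Apply it to $h=(\pi f)_{f\in\mathcal F}$ with the maximum norm.

Given the other samples, the decoupled sum is a sum of independent centered terms, one for each $X^1_{i_1}$. Ordinary symmetrization replaces the operator $1-P_1$ by the sign $\sigma^1_{i_1}$, at the cost of a factor 2. Do the same for each remaining coordinate, and note that $n^k/(n)_k\le e^k$. □

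This inequality is well known. Sherman (1994, Section 3) gives a version that avoids decoupling.

**4. Packing Inequality.** The next result shows that a bounded array is nearly determined by a few randomly chosen sections, provided those sections lie in small sets.

By the *density* of a subset of $[n]^J$ we mean the proportion of points it contains. We need the generalized Hölder inequality of Finner (1992) in the following form. Suppose $\omega_J\ge0$ and $\sum_{J\ni l}\omega_J\le1$ for every coordinate $l$. If each $B_J\subseteq[n]^J$ has density at most $\kappa$, then
$$\{i:\ i_J\in B_J\text{ for all }J\}\quad\text{has density at most }\kappa^{\sum_J\omega_J}. \tag{7}$$

PACKING INEQUALITY. *Let $T$ be a set of arrays on $[n]^I$ with entries in $[-1,1]$. Let $J_0\subset I$, let $\mathcal J$ be a nonempty family of nonempty subsets of $I\setminus J_0$, and put $\nu=\nu(\mathcal J)$. Suppose that $D(x,T^a)\le Ax^{-V}$ on $(0,1]$ whenever $a\in[n]^J$ and $J\in\mathcal J\cup\{J_0\}$. Then*
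$$\log D(x,T)\le Cx^{-2/\nu}\log^2(e/x),\qquad0<x\le1,$$
*where $C$ depends only on $A$, $V$ and $\#\mathcal J$.*

PROOF. Write $L=\#\mathcal J$, and note that $\nu\ge1$. For a constant $c_0\le1/4$ to be chosen below, put
$$\eta=c_0x^4,\qquad N=A\eta^{-V},\qquad \alpha^2=\frac{x^2}{16L},\qquad \kappa=\Big(\frac{x^2}{64}\Big)^{1/\nu},\qquad M=\Big\lceil\frac1\kappa\log\frac{256LN^2}{x^2}\Big\rceil .$$
Then $M\le C_1x^{-2/\nu}\log(e/\eta)$, with $C_1$ independent of $c_0$.

For each set $T^a$ in the hypothesis, fix an $\eta$-net and a nearest-point map into it. The net has at most $N$ points. For $t\in T$, form $\hat t$ by replacing each section $t^u$, $u\in[n]^{J_0}$, by its net point. The entries of $\hat t$ lie in $[-1,1]$, and $|t-\hat t|\le\eta$.

Let $G_u$ be the set of differences of two net points of $T^u$. For $h\in G_u$ and $J\in\mathcal J$, put
$$B_J(h)=\{a\in[n]^J:|h^a|>\alpha\}.$$

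*Choosing a sample.* For each $J\in\mathcal J$, draw $a(J,1),\dots,a(J,M)$ independently and uniformly from $[n]^J$. Call $u$ *bad* if, for some $h\in G_u$ and some $J$, the set $B_J(h)$ has density greater than $\kappa$ but contains no $a(J,m)$. Each $u$ is bad with probability at most $LN^2e^{-\kappa M}$. Also put
$$\Gamma(t)=\sum_{J,m}|(t-\hat t)^{a(J,m)}|^2,$$
whose expectation is at most $LM\eta^2$.

Let $T_*\subseteq T$ have $D(x,T)$ points at mutual distances greater than $x$. By Markov's inequality, each of the following statements fails with probability at most $1/4$:

* the bad $u$ have density at most $4LN^2e^{-\kappa M}$;
* at least half the members of $T_*$ satisfy $\Gamma(t)\le8LM\eta^2$.

Fix a sample for which both hold. Define the *code* of $t$ to be the list of net points assigned to the sections $t^{a(J,m)}$. There are at most $N^{LM}$ codes.

*Equal codes force closeness.* Suppose $t,t'\in T_*$ have the same code, and both satisfy the bound on $\Gamma$. Put $g=\hat t-\hat t'$. The sampled sections of $t-t'$ have norm at most $2\eta$, so
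$$\sum_{J,m}|g^{a(J,m)}|^2\le3(8+4+8)LM\eta^2=60LM\eta^2 .$$
Call $u$ *exceptional* if $|(g^u)^{a(J,m)}|>\alpha$ for some $J$ and $m$. The exceptional $u$ have density at most $60LM\eta^2/\alpha^2$.

Suppose $u$ is neither bad nor exceptional. Then $g^u\in G_u$, and no $B_J(g^u)$ contains a sampled point. Hence each $B_J(g^u)$ has density at most $\kappa$. By (7), the entries with $i_J\in B_J(g^u)$ for all $J$ contribute at most $4\kappa^\nu$ to $|g^u|^2$. For each $J$, the entries with $i_J\notin B_J(g^u)$ contribute at most $\alpha^2$. For all other $u$ we use $|g^u|^2\le4$. Averaging gives
$$|g|^2\le4\kappa^\nu+L\alpha^2+16LN^2e^{-\kappa M}+240LM\eta^2/\alpha^2 .$$

Each of the first three terms is at most $x^2/16$. Since $\nu\ge1$ and $\eta^2\log(e/\eta)\le2\eta^{3/2}$, the fourth is at most $7680L^2C_1c_0^{3/2}x^2$. Choose $c_0$ to make this at most $x^2/16$ as well. Then $|t-t'|\le|g|+2\eta\le x$, and so $t=t'$.

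It follows that $D(x,T)\le2N^{LM}$. Take logarithms. □

Bounding a packing number by random sampling goes back to Dudley (1978), and the treatment of bad $u$ is the $\epsilon$-net argument of Haussler and Welzl (1987). That conditions on sections give bounded packing numbers under product measures is known from Chernikov and Towsner (2020, 2025) and Coregliano and Malliaris (2025). What we need in addition is the exponent $2/\nu$, which falls below 2 as soon as $\nu>1$.

**5. Maximal Inequality.** Let $Q_n$ be the product of the empirical measures of the $k$ samples $X^1,\dots,X^k$, so that $|t_f|^2=Q_nf^2$. Put
$$\tau_n=(Q_nF^2)^{1/2},\qquad\Delta_n=\sup_{\mathcal F}(Q_nf^2)^{1/2},\qquad\delta_n=\Delta_n/\tau_n,$$
with $0/0=0$. Let $D_{n,j}$ be the function $D_j$ of Section 2 for $T=\{t_f:f\in\mathcal F\}$ and $E=t_F$. It is the largest empirical packing number of $\mathcal F$ that arises when the last $k-j$ arguments are fixed at sample points.

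MAXIMAL INEQUALITY. *For every $p\ge2$,*
$$\|W_n(\mathcal F)\|_p\le C_k\Big\|\tau_n\int_0^{\delta_n}\prod_{j=1}^k\big[\log D_{n,j}(x)+p\log(e/x)\big]^{1/2}dx\Big\|_p ,$$
*where $C_k$ depends only on $k$.*

PROOF. Condition on the samples. Multiplication by $\chi$ increases neither the norm of an array nor the distance between two sections. Apply part (ii) of the Chaining Inequality to $\{\chi t_f:f\in\mathcal F\}$, with envelope $t_F$ and $\delta=\delta_n$. (If $\delta_n=0$, all the arrays vanish.) Take $p$th powers, average over the samples, and use the Symmetrization Inequality. □

Since $\log D_{n,j}\le H_j$ and $\|\tau_n\|_p\le(P^kF^p)^{1/p}$, inequality (2) follows.

**6. Consequences.** We first name the sectional form of the Euclidean condition.

DEFINITION 2. Let $\mathcal J$ be a family of subsets of $[k]$. The class $\mathcal F$ is *$\mathcal J$-Euclidean$(A,V)$ for the envelope $F$* if
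$$D(x,d_\mu,\mathcal F)\le Ax^{-V},\qquad0<x\le1,$$
for every finitely supported $\mu$ with $\mu F^2>0$ that freezes some member of $\mathcal J$.

The family $\{\emptyset\}$ gives the ordinary Euclidean condition. The family $\{\{k\}\}$ suits kernels in which an infinite-dimensional parameter enters only through its value at the last argument. For it, the power $k/2$ in (1) drops to $1/2$, apart from a logarithm.

COROLLARY 3. *Let $\mathcal F$ be $\{\{k\}\}$-Euclidean for an envelope with $P^kF^2<\infty$. If*
$$\int_0^1H(x)^{1/2}\log^{(k-1)/2}(e/x)\,dx<\infty,$$
*then $\sup_n\|W_n(\mathcal F)\|_2<\infty$.*

PROOF. For $j<k$ we have $H_j(x)\le\log(Ax^{-V})$. Apply (2). □

To dispense with any assumption on $H$, we consider two kinds of families, each with an exponent $\gamma\in(0,1]$.

(a) The members of $\mathcal J$ are nonempty, one of them is a singleton, and $\nu=\nu(\mathcal J)>2$. Put $\gamma=\dfrac{\nu-2}{\nu-1}$.

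(b) The family $\mathcal J$ consists of all subsets of $[k]$ of size $c\ge0$, and $k>c(c+3)/2$. Put $\gamma=1-\dfrac{c(c+1)}{2(k-c)}$.

For $k\ge3$, the family of all singletons falls under both headings, with $\gamma=(k-2)/(k-1)$.

MAIN COROLLARY. *Let $\mathcal J$ satisfy* (a) *or* (b)*, and let $\mathcal F$ be $\mathcal J$-Euclidean$(A,V)$ for $F$. Suppose that*
$$\frac2\gamma<q<\infty,\qquad0\le\theta<\frac{\gamma q-2}{q-2}.$$
*Then, for every $p\ge2$,*
$$\|W_n(\mathcal F)\|_p\le Cp^{k/2}\big\|\Delta_n^{\theta}\,(Q_nF^q)^{(1-\theta)/q}\big\|_p, \tag{8}$$
*where $C$ depends only on $k,\mathcal J,A,V,q$ and $\theta$.*

PROOF. Permuting the arguments changes neither side of (8), so in case (a) we may take the singleton to be $\{k\}$. Choose $\gamma'<\gamma$ with $\theta(q-2)<\gamma'q-2$. Equivalently,
$$q(\gamma'-\theta)/2>1-\theta. \tag{9}$$
In particular, $\gamma'>\theta$.

*Bounded arrays.* Let $T$ be a set of arrays on $[n]^k$ with entries in $[-1,1]$. Suppose that, on $(0,1]$,
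$$D(x,T^a)\le Ax^{-V}\quad\text{whenever }a\in[n]^J\text{ and }J\text{ contains a member of }\mathcal J. \tag{10}$$
Take $E\equiv1$ in Section 2.

In case (a), $D_j(x)\le Ax^{-V}$ for $j<k$. In any fractional matching, the sets containing $k$ have total weight at most one. The sets of $\mathcal J$ that omit $k$ therefore have fractional matching number at least $\nu-1$. The Packing Inequality, with $J_0=\{k\}$, gives
$$\log D_k(x)\le Cx^{-2/(\nu-1)}\log^2(e/x).$$

In case (b), $D_j(x)\le Ax^{-V}$ for $j\le k-c$. Let $j=k-c+b$ with $1\le b\le c$, and note that $b<k-c$. Apply the Packing Inequality to each $T^a$ with $a\in[n]^{\{j+1,\dots,k\}}$. Use $J_0=\{k-c+1,\dots,j\}$ and the family of all subsets of $[k-c]$ of size $b$, whose fractional matching number is $(k-c)/b$. The sections involved have $c$ coordinates fixed in all, so (10) covers them. Thus
$$\log D_j(x)\le Cx^{-2b/(k-c)}\log^2(e/x).$$

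In both cases, $\lambda_k(x)\le Cp^{k/2}x^{\gamma-1}\log^k(e/x)$. The Chaining Inequality yields
$$\big\|\sup_T|S(t)|\big\|_p\le Cp^{k/2}\big(\sup_T|t|\big)^{\gamma'}. \tag{11}$$

*Splitting the envelope.* Condition on the samples, and put $\tau=(Q_nF^q)^{1/q}$. We may assume $\tau>0$. Partition $[n]^k$ into the sets $B_0=\{t_F\le\tau\}$ and $B_m=\{2^{m-1}\tau<t_F\le2^m\tau\}$, $m\ge1$. Put
$$T_m=\{(2^m\tau)^{-1}\chi1_{B_m}t_f:f\in\mathcal F\}.$$
These arrays have entries in $[-1,1]$.

To check (10) for $T_m$, fix $a\in[n]^J$. Let $\mu$ place mass $n^{\#J-k}$ at $(X^1_{i_1},\dots,X^k_{i_k})$ for each $i\in B_m$ with $\chi(i)=1$ and $i_J=a$. Then $\mu$ freezes $J$, and $\mu F^2\le(2^m\tau)^2$. The sections arising from $f$ and $g$ are at distance
$$(2^m\tau)^{-1}[\mu(f-g)^2]^{1/2}\le d_\mu(f,g).$$
If $\mu F^2=0$, all the sections vanish. Hence (10) holds.

By Markov's inequality, $B_m$ has density at most $2^{-(m-1)q}$. Therefore
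$$\sup_{T_m}|t|\le\min\big(2^{-m}\Delta_n/\tau,\ 2^{-(m-1)q/2}\big).$$
In (11), use the first bound with exponent $\theta$ and the second with exponent $\gamma'-\theta$. Summing over $m$ shows that the conditional $\mathcal L^p$ norm of $\sup_{\mathcal F}|S(\chi t_f)|$ is at most
$$Cp^{k/2}\Delta_n^\theta\tau^{1-\theta}\sum_{m\ge0}2^{m(1-\theta)-(m-1)q(\gamma'-\theta)/2}.$$
The series converges by (9). Average over the samples and apply the Symmetrization Inequality. □

For $I\subseteq[k]$, put $f_I=\prod_{l\in I}(1-P_l)\prod_{l\notin I}P_l\,f$, regarded as a function of the arguments in $I$. The Hoeffding decomposition reads
$$U_n^kf=P^kf+\sum_{I\ne\emptyset}U_n^{\#I}f_I .$$
Under our hypotheses, every term has the same order as for a single kernel.

COROLLARY 4. *Assume the conditions of the Main Corollary, with $P^kF^q<\infty$. For each $I\subseteq[k]$ of size $j\ge1$,*
$$\sup_n\big\|\sup_{\mathcal F}|n^{j/2}U_n^jf_I|\big\|_q\le C(P^kF^q)^{1/q}.$$
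*If $F$ is bounded, then also $\sup_n\mathbb P\exp(\kappa W_n(\mathcal F)^{2/k})<\infty$ for some $\kappa>0$.*

PROOF. For $I=[k]$, take $\theta=0$ and $p=q$ in (8). If $F$ is bounded, (8) gives $\|W_n\|_p\le Cp^{k/2}$ for every $p\ge2$, and the last assertion follows by expanding the exponential.

For other $I$, let $f^z$ and $F^z$ be obtained by fixing the arguments outside $I$ at $z$. The class $\{f^z:f\in\mathcal F\}$ is $\mathcal J_I$-Euclidean$(A,V)$ for $F^z$, where $\mathcal J_I=\{J\cap I:J\in\mathcal J\}$. If $\mathcal J_I$ contains the empty set, (b) applies with $c=0$. Suppose it does not. In case (a), $\mathcal J_I$ then contains a singleton and $\nu(\mathcal J_I)\ge\nu$. In case (b), it contains all subsets of $I$ of size $c'=c-(k-j)$, and $j-c'=k-c$.

In each event the Main Corollary applies to $\{f^z\}$, with an exponent at least $\gamma$. Since $f_I=\int\pi f^z\,P^{k-j}(dz)$, the inequalities of Minkowski and Jensen bound the norm in question by
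$$C\int\big(P^j(F^z)^q\big)^{1/q}P^{k-j}(dz)\le C(P^kF^q)^{1/q}.\qquad\square$$

The next result supplies the equicontinuity that is used in the analysis of optimization estimators; compare Corollary 8 of Sherman (1994).

COROLLARY 5. *Assume the conditions of the Main Corollary, with $P^kF^q<\infty$. Let $\mathcal H_\eta=\{f-g:f,g\in\mathcal F,\ P^k(f-g)^2\le\eta^2\}$. Then*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\|W_n(\mathcal H_\eta)\|_2=0 .$$
*Moreover, $\{n^{k/2}U_n^k\pi f:f\in\mathcal F\}$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight Gaussian chaos process.*

PROOF. Differences of net points show that $\mathcal H=\mathcal F-\mathcal F$ is $\mathcal J$-Euclidean for $2F$. We first prove that
$$\epsilon_n=\mathbb P\sup_{\mathcal H}|Q_nh^2-P^kh^2|\to0. \tag{12}$$
Replacing $h^2$ by $h^21\{F\le M\}$ changes $\epsilon_n$ by at most $8P^kF^21\{F>M\}$.

Each coordinate $l$ is omitted by some member of $\mathcal J$. Also, $|h^2-h'^2|\le4M|h-h'|$ on $\{F\le M\}$. With all arguments but the $l$th fixed, the truncated squares therefore form a Euclidean class for the envelope $4M^2$. Its constants do not depend on the fixed values.

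Pass from $Q_n$ to $P^k$ one factor at a time. By (2) for processes of order one, each step contributes at most $CM^2n^{-1/2}$. Letting $n$ and then $M$ tend to infinity proves (12).

For the class $\mathcal H_\eta$ we have $\mathbb P\Delta_n^2\le\eta^2+\epsilon_n$. Apply (8) with $p=2$ and an admissible $\theta>0$. Hölder's inequality gives
$$\|W_n(\mathcal H_\eta)\|_2\le C(\eta^2+\epsilon_n)^{\theta/2}(P^kF^q)^{(1-\theta)/q},$$
which proves the first assertion.

For every sample, $\mathcal F$ is totally bounded in $\mathcal L^2(Q_n)$. By (12), it is also totally bounded in $\mathcal L^2(P^k)$. Finitely many normalized U-statistics with square-integrable degenerate kernels converge jointly to multiple Wiener integrals (Rubin and Vitale (1980)). Finite-dimensional convergence, total boundedness and asymptotic equicontinuity together give convergence to a tight limit (van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7)). □

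**7. Examples.** We give one application and then show that the conditions above cannot be relaxed in the ways stated in the Introduction.

**7.1. A Stratified Rank Criterion.** Let $\mathcal C$ be a countable Vapnik–Červonenkis class of subsets of $\mathcal S$. Let $\mathcal G$ be a countable class of kernels that is Euclidean for $F$. Let $\mathcal F$ consist of all kernels
$$f(z_1,\dots,z_k)=\sum_{s=1}^m1\{z_1,\dots,z_k\in C_s\}\,g_s(z_1,\dots,z_k),$$
where $m$ is arbitrary, the strata $C_s\in\mathcal C$ are disjoint, and $g_s\in\mathcal G$.

Once any one argument is fixed, at most one summand survives. The single summands form a Euclidean class, because products of Euclidean classes are Euclidean (Pakes and Pollard (1989, Lemma 2.14)). Thus $\mathcal F$ is $\mathcal J$-Euclidean for the family of all singletons. Corollaries 4 and 5 apply if $k\ge3$ and $P^kF^q<\infty$ for some $q>2(k-1)/(k-2)$.

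For instance, Sherman (1994, Section 7.4) shows that the rank kernels $1\{y_1>y_2\}1\{x_1'\beta>x_3'\beta\}$ are Euclidean for the envelope 1. Give each stratum its own rational vector $\beta$. The Hoeffding terms of orders two and three are then $O_p(n^{-1})$ and $O_p(n^{-3/2})$, uniformly over the number of strata, the strata themselves and their coefficients.

Criterion (1) does not cover such classes. Take $P$ uniform on $(0,1]$, $\mathcal G=\{1\}$, and rational intervals as strata. Subfamilies of $m$ equal intervals give exponentially many kernels at squared $\mathcal L^2(P^k)$ distances at least $m^{1-k}/4$. Even the $\mathcal L^2(P^k)$ entropy is therefore at least of order $x^{-2/(k-1)}$, and its $k/2$th power is not integrable.

**7.2. Sharpness of the Integral Test.** Both of the remaining constructions use one elementary limit. Take a finite orthogonal family of bounded functions $\phi$ on $\mathcal S$ with $P\phi=0$. Then, jointly over all $k$-tuples of distinct members,
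$$n^{k/2}U_n^k(\phi_1\otimes\dots\otimes\phi_k)\Longrightarrow\prod_{l=1}^k(P\phi_l^2)^{1/2}g_{\phi_l}, \tag{13}$$
where the $g_\phi$ are independent standard normal variables.

To see this, expand the sum over distinct indices by inclusion and exclusion. A block of two coinciding indices gives a factor $O_p(\sqrt n)=o_p(n)$, by orthogonality. A block of $b\ge3$ coinciding indices gives $O(n)=o(n^{b/2})$. Only the product of $k$ single sums survives, and the central limit theorem applies to those sums.

PROPOSITION 6. *Let $0<\alpha_1\le\dots\le\alpha_k$ with $\sum_j\alpha_j\ge2$. There are a law $P$ and a degenerate class $\mathcal F$ with envelope 1 such that $H_j(x)=O(x^{-\alpha_j})$ for every $j$, and $W_n(\mathcal F)\to\infty$ in probability.*

PROOF. Let $z=(u,\rho_1,\dots,\rho_k)$ be uniform on $(0,1]\times\{-1,1\}^k$. Put $N_{m,l}=\lceil2^{m\alpha_l}\rceil$. Let $\mathcal F_m$ consist of the kernels
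$$2^{-m}\prod_{l=1}^k\rho_l(z_l)\,s_l(u(z_l)),$$
where $s_l$ takes a constant value $\pm1$ on each of $N_{m,l}$ equal intervals. Let $\mathcal F$ consist of the finite sums $\sum_{m\ge1}f_m$ with $f_m\in\mathcal F_m\cup\{0\}$. These kernels are degenerate and bounded by 1.

With the last $k-j$ arguments fixed, $\mathcal F_m$ reduces to at most $2^{jN_{m,j}}$ functions. Two sums that agree up to level $M$ differ by at most $2^{1-M}$. Taking the least $M$ with $2^{1-M}\le x$ gives $H_j(x)=O(x^{-\alpha_j})$.

By (13), $W_n(\mathcal F_m)$ converges in distribution to
$$2^{-m}\prod_{l=1}^k\Big(N_{m,l}^{-1/2}\sum_{a\le N_{m,l}}|g_{a,l}|\Big).$$
We have $\prod_lN_{m,l}^{1/2}\ge2^m$ and $\mathbb P|g_{a,l}|>1/2$. By the law of large numbers, the limit exceeds $2^{-k}$ with probability tending to one as $m\to\infty$. Each $\mathcal F_m$ is closed under change of sign, so $W_n(\mathcal F)\ge\sum_mW_n(\mathcal F_m)$. Applying this to arbitrarily many large values of $m$ proves the divergence. □

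**7.3. Sharpness of the Main Corollary.** The lower bounds hold whether or not $\mathcal J$ contains a singleton.

PROPOSITION 7. *Let $\mathcal J$ be a nonempty family of nonempty subsets of $[k]$, and put $\nu=\nu(\mathcal J)$. When $\nu>2$, put $\gamma_*=(\nu-2)/(\nu-1)$.*

(i) *If $\nu\le2$, there are a law $P$ and a degenerate class, $\mathcal J$-Euclidean for the envelope 1, for which $W_n\to\infty$ in probability.*

(ii) *If $\nu>2$ and $2\le q<2/\gamma_*$, the same is true with an envelope satisfying $P^kF^q\le1$.*

(iii) *If $\nu>2$, $q>2/\gamma_*$ and $(\gamma_*q-2)/(q-2)<\theta\le1$, then (8) with $p=2$ cannot hold for all $\mathcal J$-Euclidean classes with a constant depending only on $k,\mathcal J,A,V,q,\theta$.*

PROOF. Put $\bar\nu=\max(\nu,2)$. By linear programming duality there are $r_l\ge0$ with $\sum_lr_l=\bar\nu$ and $\sum_{l\in J}r_l\ge1$ for each $J\in\mathcal J$. For integers $m_s$ to be chosen, $s\ge1$, set
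$$N_{s,l}=\lceil m_s^{r_l}\rceil,\qquad B_s=\prod_l[N_{s,l}].$$
Then $m_s^{\bar\nu}\le\#B_s\le2^km_s^{\bar\nu}$.

An observation has three independent parts: a level, equal to $s$ with probability $2^{-s}$; a uniform $u\in(0,1]$; and independent symmetric signs $\rho_{s,\beta,l}$, for $s\ge1$, $\beta\in B_s$ and $l\in[k]$. Define
$$\phi_{s,\beta,l}=\rho_{s,\beta,l}\,1\{\text{level}=s,\ \lceil N_{s,l}u\rceil=\beta_l\},\qquad\phi_{s,\beta}=\phi_{s,\beta,1}\otimes\dots\otimes\phi_{s,\beta,k}.$$
The kernels $\phi_{s,\beta}$ are degenerate and have disjoint supports, each of probability $v_s=2^{-sk}/\#B_s$. By (13), for fixed $s$,
$$n^{k/2}U_n^k\phi_{s,\beta}\Longrightarrow\sqrt{v_s}\,\xi_\beta\quad\text{jointly over }\beta\in B_s,$$
where the $\xi_\beta$ are independent and each is a product of $k$ independent standard normals.

Say that two points of $B_s$ *conflict* if they agree on all coordinates of some $J\in\mathcal J$. Call $K\subseteq B_s$ *scattered* if no two distinct members conflict. A point conflicts with at most $\#\mathcal J\cdot\#B_s/m_s$ points, itself included. Put $m_s^*=m_s/(2\#\mathcal J)$. If $\#K<m_s^*$, then at least half the points of $B_s$ conflict with no member of $K$.

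Our classes have the form $\mathcal F=\bigcup_s\mathcal F_s$. Here $\mathcal F_s$ consists of the kernels $h_s\sum_{\beta\in K}\pm\phi_{s,\beta}$, for a height $h_s>0$ and certain scattered sets $K$.

Such a class is $\mathcal J$-Euclidean$(9,2)$ for any envelope $F$. Indeed, under a measure $\mu$ that freezes a member of $\mathcal J$, each kernel reduces to zero or to a single term $\pm h_s\phi_{s,\beta}$. By disjointness, at most $8/x^2$ of these terms have norm greater than $(x/2)(\mu F^2)^{1/2}$. The others are within $d_\mu$-distance $x$ of one another.

For (i), take $h_s=1$ and allow all scattered sets. Then
$$W_n(\mathcal F_s)\Longrightarrow\sqrt{v_s}\max_K\sum_{\beta\in K}|\xi_\beta| .$$
Call $\beta$ *large* if $|\xi_\beta|>2^{sk}$. This event has a probability $\varepsilon_s>0$ that does not depend on $m_s$.

Suppose every scattered set of large points has fewer than $m_s^*$ members, and take a maximal one. No point that is free of conflict with it can be large. A union bound over the possible maximal sets shows that this occurs with probability at most
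$$(\#B_s+1)^{m_s}(1-\varepsilon_s)^{\#B_s/2}.$$
Since $m_s^2\le\#B_s\le2^km_s^2$, we can choose $m_s$ to make this at most $1/s$. With probability at least $1-1/s$, the limit of $W_n(\mathcal F_s)$ is then at least $2^{sk}m_s^*\sqrt{v_s}\ge c_12^{sk/2}$, where $c_1>0$ does not depend on $s$. This proves (i).

For (ii) and (iii), take $m_s=2^{s^2}$ and $h_s=m_s^{(\nu-1)/q}$. Allow a single scattered set $K_s$ with $\lceil m_s^*\rceil\le m_s$ members; it can be built one point at a time. The envelope $F=\sum_sh_s\sum_{\beta\in K_s}|\phi_{s,\beta}|$ satisfies
$$P^kF^q\le\sum_sh_s^qm_sv_s\le\sum_s2^{-sk}\le1 .$$
The limit of $W_n(\mathcal F_s)$ is $h_s\sqrt{v_s}\sum_{K_s}|\xi_\beta|$. By the law of large numbers, with probability tending to one as $s\to\infty$, it exceeds
$$c_2\,2^{-sk/2}\,m_s^{(\nu-1)(1/q-\gamma_*/2)} \tag{14}$$
for a fixed $c_2>0$. When $q<2/\gamma_*$, this tends to infinity, which proves (ii).

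For (iii), consider $\mathcal F_s$ alone, with the same envelope. All its members have the same square, so
$$\mathbb P\Delta_n^2=h_s^2v_s\,\#K_s\le m_s^{(\nu-1)(2/q-1)} .$$
By Hölder's inequality, (8) would give $\|W_n(\mathcal F_s)\|_2\le Cm_s^{(\nu-1)\theta(1/q-1/2)}$ for all $n$ and $s$. This contradicts (14) for large $s$, because $\theta(1/2-1/q)>\gamma_*/2-1/q$. □

Related sets, which meet every line in few points, are used as extremal examples by Holzman, Moran and Shlimovich (2026).

In case (a) we have $\gamma=\gamma_*$. For families containing a singleton, the condition $\nu>2$ is therefore exact, and the ranges of $q$ and $\theta$ are exact apart from their endpoints, which we do not settle. For the family of all sets of size $c\ge1$ we have $\nu=k/c$, so the rate $n^{-k/2}$ can fail when $k\le2c$. For $c\ge2$, we do not know whether it holds when $2c<k\le c(c+3)/2$, nor whether the exponent in (b) can be raised to $\gamma_*$.
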